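# AdaBoost versus InfoBoost: A Factor of k in the Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano and Warmuth showed that AdaBoost can need $k$ times more iterations than InfoBoost to fit a disjunction of $k$ literals. We show that it can also need $k$ times more examples, however long it runs and even if it always receives the best literal. For large $k$ and $k^3\le N\le 2^{k^{1/3}}$, we give a distribution on $N$ variables from which InfoBoost identifies the disjunction with $O(k\log N)$ examples. Given between $k\ln N$ and $ck^2\ln N$ examples, AdaBoost has error close to $\frac12$ after every iteration, and so does the maximum margin hypothesis. The order $k^2\log N$ matches the known upper bound for AdaBoost.

We then analyze the random data on which Hatano and Warmuth observed quadratically many iterations. With $m\gg k\log k$ examples and no irrelevant variables, AdaBoost with Bias takes $(c_*+o(1))k^{5/2}\sqrt{(\ln k)/m}+O(k)$ iterations, where $c_*\approx1.997$. For $m\gg k^3\log k$ it takes exactly $k$.

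## 1 Introduction

AdaBoost [FS97] builds a linear combination of weak hypotheses, adding one per iteration. Suppose that $m$ examples over $N$ Boolean variables are labeled by a disjunction of $k$ of them, and that the literals serve as weak hypotheses. The relevant literals are *one-sided*: they never err when they predict $+1$. Hatano and Warmuth [HW03] showed that InfoBoost [Asl00] profits from this and, like greedy set covering, becomes consistent within $O(k\log m)$ iterations. For AdaBoost they proved a lower bound quadratic in $k$ when an adversary supplies the literals. For the greedy choice of literals they reported quadratic growth on random data.

These results leave open whether the loss is only one of running time. The class is learnable from a number of examples that is nearly linear in $k\log N$ [Hau88, Lit88]. Sabato et al. [SSS+15] obtain such a rate by minimizing the hinge loss over nonnegative weights with a fixed threshold, although uniform convergence needs order $k^2$ examples there. The margin bounds for AdaBoost [SFBL98, Høg26] give $O(k^2\log N)$. One might hope that this too is only a weakness of the analysis.

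We show that it is not. For large $k$ and $k^3\le N\le2^{k^{1/3}}$, there is a distribution on which greedy AdaBoost, given between $k\ln N$ and $ck^2\ln N$ examples, hardly beats a coin at any stopping time. The same holds for every linear combination with at least a quarter of the maximum margin. On this distribution InfoBoost finds the target exactly from $200k\ln N$ examples. On the random data of [HW03] itself, the argument gives a lower bound of $\Omega(N)$ examples for $k\log k\ll N\le ck^2$.

The closest earlier lower bounds concern specially constructed hypothesis classes. They hold for all learners [GKL+19, LR22], exhibit one bad combination with a large margin [GKL+19], or use an adversarial weak learner to cost AdaBoost a logarithmic factor [HLR23]. A bound of order $k^2\log N$ for all learners is false for disjunctions, and the other bounds do not control the greedy choice. Stojanovic et al. [SDY22] determine the error of the maximum margin classifier on Gaussian data. Their bound depends on the squared one-norm of the unit target vector, which is at most its sparsity. In our setting AdaBoost loses a factor of $k$ against another booster with the same pool.

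Our second result explains the experiment of [HW03]. Without irrelevant variables and for $m\gg k\log k$, the number of iterations of AdaBoost with Bias is $o(k^2)$, and its leading term *decreases* with $m$. The slowdown comes from sampling fluctuations in the frequencies of the literals. Thus the experiment does not extend to a quadratic lower bound in this range.

Section 2 fixes the algorithms. Section 3 proves the lower bound and Section 4 the upper bound for InfoBoost. Section 5 counts the iterations on random data.

## 2 Edges, exponential loss and relative entropy

Instances lie in $\{\pm1\}^N$ and the label is $y=x_1\vee\dots\vee x_k$. We put $z_j=(1+x_j)/2$. The pool consists of the literals $X_j(x)=x_j$. In Sections 3 and 4 it may also contain the constant hypothesis $\mathbf 1$. The *edge* of $h$ under a distribution $D$ on the sample is $\sum_iD(i)y_ih(x_i)$. The initial distribution $D_1$ is uniform.

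All algorithms use the greedy method of [HW03]: they choose the hypothesis with the smallest normalization factor $Z_t$. Ties go to the smallest index.

**AdaBoost** chooses the $h_t$ whose edge $\gamma_t$ under $D_t$ is largest in absolute value, and sets
$$\alpha_t=\tfrac12\ln\frac{1+\gamma_t}{1-\gamma_t},\qquad D_{t+1}(i)=\frac{D_t(i)\exp\{-\alpha_ty_ih_t(x_i)\}}{Z_t},\qquad Z_t=\sqrt{1-\gamma_t^2}.$$
**AdaBoost with Bias** follows each such step by a step with $\mathbf 1$, after which both labels have weight $\frac12$. The two steps count as one iteration.

**InfoBoost** performs the AdaBoost update separately on the sets $\{h_t=+1\}$ and $\{h_t=-1\}$, each with its own coefficient, and then normalizes. Its factor is
$$Z_t=2\sum_{v=\pm1}\sqrt{\Pr\nolimits_{D_t}[h_t=v,\,y=+1]\;\Pr\nolimits_{D_t}[h_t=v,\,y=-1]}.$$
As in [HW03], infinite coefficients are read as a decision list, earliest first.

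Let $H_t$ be the linear combination after $t$ iterations. We write $\operatorname{err}(H)$ for the probability that $\operatorname{sign}H$ errs on a fresh example, with any fixed value of $\operatorname{sign}0$. We call $H$ *consistent* if $y_iH(x_i)>0$ for all $i$. Its *margin* is $\min_iy_iH(x_i)$ divided by the one-norm of its coefficients.

We need two standard facts about the loss $L(H)=\frac1m\sum_i\exp\{-y_iH(x_i)\}$. First, $L(H_t)$ is the product of all normalization factors so far [SS99], and comparing power series gives $-\ln Z_t\ge\gamma_t\alpha_t/2$ for AdaBoost. Let $A_t=\sum_{s\le t}|\alpha_s|$, not counting the extra bias steps. If $|\gamma_s|\ge\theta$ for all $s$, then for AdaBoost with or without Bias,
$$L(H_t)\le\exp\{-\theta A_t/2\}\quad\text{and}\quad A_t\ge\theta t.\tag{1}$$
Second, let $D$ be any distribution on the sample and $\Delta$ the relative entropy. Two applications of Jensen's inequality give
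$$-\ln L(H)\le\Delta(D,D_1)+\sum_iD(i)y_iH(x_i),\qquad \Delta(D,D_1)\le\ln\big(m\|D\|_2^2\big).\tag{2}$$

## 3 Lower bounds on the number of examples for AdaBoost

As in the experiment of [HW03], the relevant variables are independent and equal $+1$ with probability $p=1-2^{-1/k}$. The label is then a fair sign, and $\frac1{2k}\le p\le\frac{\ln2}k$. In that experiment the other $N-k$ variables are independent fair signs. We call this distribution $P_{\rm ind}$.

Our distribution $P_{R,d}$ changes only the irrelevant variables. For $r=1,\dots,R$, draw a uniform index $\beta_r\in\{1,\dots,d\}$ and a fair sign $g_r$, independently of each other and of everything else. The irrelevant variables are
$$x_{r,s}=s_{\beta_r}\,g_r\qquad(1\le r\le R,\ s\in\{\pm1\}^d).$$
For $d=1$ this is $P_{\rm ind}$ with an added negated copy of each irrelevant variable. The copies make no difference, since coefficients may be negative.

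The idea is as follows. There are $R2^d$ irrelevant literals, enough to offer an edge far above $1/k$ under every distribution on the sample. However, they span only $Rd$ dimensions. We will see that a combination which uses this edge must therefore fluctuate on fresh examples by much more than the contribution of the relevant literals.

Fix a large constant $\omega$ and let $k\to\infty$. The constants in $O(\cdot)$ do not depend on $\omega$. Put $n=m/d$ and $\theta=1/(3\sqrt n)$, and assume
$$d\le k^{1/3},\qquad m\ge k\ln k,\qquad n\ge k/2,\qquad \omega^2n\le R\le k^2/\omega^6.\tag{3}$$
In particular $\theta\ge\omega^4/(3k)$.

A *cell* is a pair $q=(r,\beta)$, and $I_q$ is the set of examples with $\beta_r=\beta$. Define $a_q\in\mathbb R^m$ by $a_q(i)=y_ig_{ir}$ for $i\in I_q$ and $a_q(i)=0$ otherwise. The edge of $X_{r,s}$ under $D$ is then $\sum_\beta s_\beta\langle a_{(r,\beta)},D\rangle$. Let $a_0=(y_i/\sqrt d)_i$, and let $\mathbf e$ be the all-ones vector.

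**Proposition 1.** *Under (3), a sample from $P_{R,d}$ has the following properties with probability at least $1-21/\omega-o(1)$.*

1. *Every cell has $n/2\le|I_q|\le2n$. Every relevant variable is $+1$ in at most $6m/k$ examples.*
2. *Any two of the vectors $\mathbf e$, $a_0$ and $a_q$ ($q$ a cell) have inner product at most $\zeta=5\sqrt{n\ln k}$ in absolute value.*
3. *Summing over the cells, $\sum_q\langle a_q,\mathbf e\rangle^2\le\omega Rm$.*
4. *Under every distribution on the sample, some irrelevant literal has edge at least $\theta$.*

*Proof.* Property 1 fails with probability $o(1)$ by Chernoff's bound. Given the labels and the indices $\beta_{ir}$, the nonzero entries of all cell vectors are independent fair signs. By Hoeffding's inequality, each of the at most $k^5$ inner products in Property 2 exceeds $\zeta$ with probability at most $2\exp\{-\zeta^2/(4n)\}=2k^{-25/4}$. Here we use the cell sizes of Property 1, and for $\langle a_0,\mathbf e\rangle$ the randomness of the labels. The sum in Property 3 has mean $Rm$, so that property fails with probability at most $1/\omega$.

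Property 4 is an embedding statement in the style of Kashin [Kas77]. Condition on labels and indices for which the cell sizes are as in Property 1. For $v\in\mathbb R^m$, let $v_q$ be its restriction to $I_q$, and define
$$f(v)=\frac1R\sum_q|\langle a_q,v\rangle|,\qquad\|v\|_*=\frac1R\sum_q\|v_q\|_2 .$$
For each $r$ the sets $I_{(r,\beta)}$ partition the sample. Hence
$$\|v\|_*\ge\frac{\|v\|_1}{\sqrt{2n}}\qquad\text{and}\qquad\langle\Gamma,v\rangle=\frac1R\sum_q\langle\Gamma_q,v_q\rangle\le\|v\|_*\max_q\|\Gamma_q\|_2$$
for every $\Gamma\in\mathbb R^m$. Khintchine's inequality [Sza76] gives $\mathbb Ef(v)\ge\|v\|_*/\sqrt2$.

Let $\varepsilon_q$ be new independent signs and $\Gamma=\sum_q\varepsilon_qa_q$. Symmetrization and the contraction principle [LT91] give
$$\mathbb E\sup_{\|v\|_*\le1}\big(\mathbb Ef(v)-f(v)\big)\le\frac2R\,\mathbb E\sup_{\|v\|_*\le1}\langle\Gamma,v\rangle\le\frac2R\,\mathbb E\max_q\|\Gamma_q\|_2.$$
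The coordinates of $\Gamma$ are independent sums of $R$ fair signs, so $\mathbb E\exp\{\Gamma(i)^2/(4R)\}\le\sqrt2$. Therefore
$$\mathbb E\max_q\|\Gamma_q\|_2^2\le4R\ln(Rd\,2^n)\le4Rn,$$
and the expected supremum is at most $4\sqrt{n/R}\le4/\omega$.

With probability at least $1-20/\omega$ the supremum is at most $\frac15$, and then $f(v)\ge\|v\|_*/2$ for all $v$. For a distribution $D$ this gives $f(D)\ge\theta$. So some $r$ has $\sum_\beta|\langle a_{(r,\beta)},D\rangle|\ge\theta$, and we choose $s$ to match the signs. $\square$

The next proposition makes no reference to an algorithm.

**Proposition 2.** *Assume (3) and Properties 1–3, and let $A\ge\theta\sqrt k$. Let $H$ be a linear combination of the literals and $\mathbf 1$ whose coefficients on the relevant literals have one-norm at most $A$. If $L(H)\le\exp\{-\theta A/4\}$, then $\operatorname{err}(H)\ge\frac12-O(\omega^{-1/2})$.*

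*Proof.* Collecting terms, write $H=b+Q+\xi$, where $b$ is a constant and
$$Q=2\sum_{j\le k}w_jz_j,\qquad\sum_{j\le k}|w_j|\le A,\qquad\xi=\sum_r\xi_r,\qquad\xi_r=u_{(r,\beta_r)}\,g_r .$$
On a fresh example the $\xi_r$ are symmetric, independent of each other, and independent of $(Q,y)$. Put $\tau=\omega A/k$ and
$$S=\sum_r\mathbb E\min\{\xi_r^2/\tau^2,1\}=\frac1d\sum_q\min\{u_q^2/\tau^2,1\}.$$

*A large $S$ implies a large error.* Esseen's inequality [Ess68] says that a sum of independent symmetric variables falls in any closed interval of length $\tau$ with probability $O(S^{-1/2})$.[^1] Also $\mathbb E[\,|Q|\mid y=+1]\le4pA\le3A/k$, so $\Pr[Q>\tau\mid y=+1]\le3/\omega$. The probability of a correct prediction is thus at most
$$\tfrac12\Pr[\xi\le-b]+\tfrac12\big(\Pr[\xi\ge-b-\tau]+3/\omega\big)\le\tfrac12+O(S^{-1/2}+\omega^{-1}).$$
It remains to show that $S>\omega$.

*A small $S$ implies a large loss.* Suppose $S\le\omega$. Let $\Omega$ consist of the index $0$ and the cells with $|u_q|>\tau$. Then
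$$|\Omega|\le2\omega d,\qquad\sum_{q\notin\Omega}u_q^2\le\omega d\tau^2 .$$
We construct a distribution that is nearly uniform and orthogonal to all $a_q$ with $q\in\Omega$. This is a Euclidean version of the totally corrective projection of [KW99].

Let $\pi=\sum_{q\in\Omega}\lambda_qa_q$ be the orthogonal projection of $\mathbf e$ onto the span of these vectors. Take the equation $\langle\pi,a_q\rangle=\langle\mathbf e,a_q\rangle$ at the index with largest $|\lambda_q|$. By Properties 1 and 2 it gives $(n/2-|\Omega|\zeta)\|\lambda\|_\infty\le\zeta$. By (3) we have $|\Omega|\zeta=o(n)$, so $\|\lambda\|_\infty\le3\zeta/n$ and $\|\pi\|_\infty=o(1)$. Moreover $\|\pi\|_2^2=\langle\pi,\mathbf e\rangle$ and all $|\langle\pi,a_q\rangle|$ with $q\notin\Omega$ are at most
$$3|\Omega|\zeta^2/n\le150\,\omega d\ln k\le\sqrt n .$$
Consequently $D=(\mathbf e-\pi)/(m-\|\pi\|_2^2)$ is a distribution with $D(i)\le2/m$. It satisfies
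$$\ln\big(m\|D\|_2^2\big)=-\ln\big(1-\|\pi\|_2^2/m\big)=O(\omega\theta^2\ln k)=o(\theta A).$$

Now evaluate $\sum_iD(i)y_iH(x_i)$. The constant $b$ and the cells in $\Omega$ contribute zero. By Property 1, $Q$ contributes at most $2A\cdot\frac2m\cdot\frac{6m}k\le72\,\theta A/\omega^4$. For the other cells, Property 3 gives
$$\sum_{q\notin\Omega}\langle a_q,D\rangle^2\le\frac8{m^2}(\omega Rm+Rdn)\le\frac{16\omega R}m.$$
By Cauchy–Schwarz they contribute at most
$$\sqrt{\omega d}\,\tau\cdot\sqrt{16\omega R/m}=12\,\omega^2\theta A\sqrt R/k\le12\,\theta A/\omega .$$
So (2) yields $-\ln L(H)\le(72/\omega^4+12/\omega+o(1))\,\theta A<\theta A/4$, a contradiction. $\square$

**Theorem 3.** *For every $\eta>0$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. Suppose that either*

- *(a) $k^3\le N\le2^{k^{1/3}}$ and $k\ln N\le m\le ck^2\ln N$, and the examples come from a suitable distribution depending only on $\eta,k,N$; or*
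- *(b) $N\le ck^2$ and $k\ln N\le m\le cN$, and the examples come from $P_{\rm ind}$.*

*Then with probability at least $1-\eta$, both AdaBoost and AdaBoost with Bias have*
$$\operatorname{err}(H_t)\ge\tfrac12-\eta\qquad\text{for all }t\ge1\text{ simultaneously.}$$
*On the same event, this bound holds for every linear combination whose margin is at least a quarter of the maximum.*

*Proof.* Choose $\omega$ large in terms of $\eta$, and let $c=\omega^{-8}/4$. In case (a) use $P_{R,d}$ with $R=\lfloor k^2/\omega^6\rfloor$ and $d=\lfloor\log_2(N/k^2)\rfloor$. Then $k+R2^d\le N$, and we fill the remaining positions with copies of an irrelevant variable. Since $\frac13\ln N\le d\le\log_2N$, condition (3) holds. In case (b) it holds with $d=1$ and $R=N-k$.

Assume the properties of Proposition 1. By Properties 1 and 2, every hypothesis in the pool has edge $o(1)$ under $D_1$. Hence none is right on all examples or wrong on all examples, and all coefficients are finite.

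For $t\ge\sqrt k$, Property 4 and (1) let us apply Proposition 2 with $A=A_t$. For $t<\sqrt k$, fewer than $\sqrt k$ relevant literals occur in $H_t$. Except with probability $p\sqrt k$, its prediction then equals $\operatorname{sign}(b+\xi)$, which is independent of the label. So $\operatorname{err}(H_t)\ge\frac12-p\sqrt k$.

Finally, Property 4 and the minimax theorem show that the maximum margin is at least $\theta$. Scale a combination with margin at least $\theta/4$ to have one-norm $A=\theta\sqrt k$. Its loss is then at most $\exp\{-\theta A/4\}$, and Proposition 2 applies. $\square$

For larger samples we use the familiar device of placing most of the probability on one instance [EHKV89].

**Corollary 4.** *Let $c$ be the constant for $\eta=\frac18$. For large $k$, $k^3\le N\le2^{k^{1/3}}$ and $m>ck^2\ln N$, there is a distribution on which, with probability at least $\frac34$, both algorithms have*
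$$\operatorname{err}(H_t)\ge\frac{ck^2\ln N}{8m}\qquad\text{for all }t\ge k^2\ln m.$$

*Proof.* With probability $\rho=ck^2\ln N/(2m)$, draw an example as in Theorem 3(a) and call it *light*. Otherwise output the instance $(-1,\dots,-1)$, on which every literal is correct. With probability $1-o(1)$ the number of light examples lies in the range of Theorem 3(a). Define $\theta$ from this number and apply Proposition 1 to the light examples. Property 4 extends to the whole sample, so (1) holds.

Since $\theta\ge2/k$, we have $\theta A_t/4\ge\theta^2t/4\ge\ln m$. The average loss on the light examples is therefore at most $mL(H_t)\le\exp\{-\theta A_t/4\}$. Proposition 2 gives $\operatorname{err}(H_t)\ge\rho/4$. $\square$

These bounds are close to final. Suppose that the weak hypotheses come from a class of VC dimension $v$ and always have weighted error at most $\frac12-\delta$. Høgsgaard [Høg26] shows that after at least $\delta^{-2}\ln m$ iterations, AdaBoost has error $O\big(\frac v{m\delta^2}\max\{1,\ln\frac{m\delta^2}v\}\big)$ with any fixed confidence. With $\mathbf 1$ in the pool we may take $\delta=1/(4k)$ and $v=O(\log N)$. So for plain AdaBoost, Theorem 3(a) is tight up to a constant factor, and Corollary 4 is tight up to this logarithm.

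## 4 InfoBoost on the same distributions

InfoBoost is not distracted by the irrelevant literals. For balanced labels, a one-sided literal with edge $\gamma$ lowers its normalization factor by about $\gamma/2$, while a fair coin with the same edge lowers it by only about $\gamma^2/2$.

Call an example *private* to $X_j$ if $x_j$ is its only relevant variable equal to $+1$.

**Theorem 5.** *Draw $m\ge200k\ln N$ examples from $P_{\rm ind}$ or from the distribution of Theorem 3(a). With probability $1-o(1)$ as $k\to\infty$, InfoBoost chooses the $k$ relevant literals in its first $k$ iterations, and its hypothesis is then the target disjunction.*

*Proof.* An example is private to $X_j$ with probability $p(1-p)^{k-1}\ge1/(4k)$. By Chernoff's bound we may assume that every relevant literal has at least $m/(8k)$ private examples, and that there are at least $m/8$ negative examples.

First run InfoBoost on the relevant literals alone. This run depends only on the relevant variables. Its distribution vanishes on the covered positive examples, is uniform on the uncovered ones with some total weight $W$, and is uniform on the negative examples. Suppose a hypothesis predicts $+1$ on fractions $\phi_+$ and $\phi_-$ of the last two groups. Then its factor is $2\sqrt{W(1-W)}\,B$, where
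$$B=\sqrt{\phi_+\phi_-}+\sqrt{(1-\phi_+)(1-\phi_-)} .$$
The constant and the literals already chosen have $B=1$. If $j\ge1$ relevant literals remain, one of them has $\phi_+\ge1/j$ and $\phi_-=0$, hence $B\le1-\frac1{2j}$. So this run chooses each relevant literal once, and its decision list is the target.

While $j$ literals remain, both groups contain at least $jm/(8k)$ examples. Each irrelevant variable is a fair sign independent of the relevant ones. By Hoeffding's inequality, except with probability $4kN\exp\{-m/(64k)\}=o(1)$, every irrelevant literal has $|\phi_\pm-\frac12|\le\frac1{4\sqrt j}$ at every stage. Then
$$1-B=\tfrac12\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2+\tfrac12\big(\sqrt{1-\phi_+}-\sqrt{1-\phi_-}\big)^2\le(\phi_+-\phi_-)^2\le\frac1{4j}.$$
So adding the irrelevant literals does not change the run. $\square$

## 5 The number of iterations on random data

We now turn to the quantity plotted in Figure 3 of [HW03]. This is the first iteration $T$ after which AdaBoost with Bias is consistent with a sample from $P_{\rm ind}$. Throughout this section, $k\to\infty$ and $m/(k\ln k)\to\infty$. Put
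$$\kappa=\ln2,\qquad\mu=mp,\qquad\sigma=\sqrt{2\ln k/\mu},\qquad\Lambda=\sigma+1/k .$$
Then $kp\to\kappa$ and $\Lambda\to0$.

The indices $j,l$ range over the relevant variables. Let $S_j$ be the set of examples with $z_j=1$, and put $n_j=|S_j|$ and $\delta_j=\ln(n_j/\mu)$. Write $\operatorname{avg}_j$ for the average over $S_j$, inside which $\nu$ denotes $\sum_{l\ne j}z_l$. Let $m_\pm$ be the numbers of positive and negative examples.

**Proposition 6.** *With probability $1-o(1)$, the following hold uniformly in $j$.*

1. *$|m_+-m_-|/m\le\sqrt{(\ln k)/m}=o(\sigma)$, and $X_j$ has a private example.*
2. *$|\delta_j|\le(1+o(1))\sigma$, the two smallest $\delta_l$ are $-(1+o(1))\sigma$, and $\frac1k\sum_l|\delta_l|=o(\sigma)$.*
3. *$\operatorname{avg}_j\nu=\kappa+o(1)$ and $\operatorname{avg}_j\min\{\Lambda\nu^2,\nu\}=o(1)$.*
4. *$\operatorname{avg}_j\sum_{l\ne j}|\delta_l|z_l=o(\sigma)$.*

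*Proof.* It suffices to prove each estimate with an arbitrary fixed tolerance $\varepsilon>0$. Part 1 follows from Chernoff's bound.

The $n_j$ are independent binomials, and $\ln k=o(\mu)$. By the moderate deviation estimate for the binomial distribution, for fixed $a>0$ each of the events $\pm(n_j-\mu)\ge a\sigma\mu$ has probability $k^{-a^2+o(1)}$. Taking $a=1\pm\varepsilon$ gives the first two claims of Part 2. The third follows from $\mathbb E|n_j/\mu-1|\le\mu^{-1/2}=o(\sigma)$ and Markov's inequality.

For the rest, fix $j$ and condition on $S_j$, with $\mu/2\le n_j\le2\mu$. On $S_j$ the values of $\nu$ are independent $\mathrm{Bin}(k-1,p)$ variables, and $\mathbb E\exp\{\nu\}=O(1)$. The two variables in Part 3 lie in $[0,\nu]$ and have means $\kappa+o(1)$ and $O(\Lambda)$. By Bernstein's inequality, their averages deviate by $\varepsilon$ with probability $\exp\{-\Omega(\varepsilon^2\mu)\}=o(1/k)$.

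For Part 4, split $n_l$ into its counts inside and outside $S_j$. Except with probability $o(1/k)$, all inside counts are within $O(\sqrt{\mu p\ln k}+\ln k)=o(\sigma\mu)$ of their means. Let $J$ be the set of $l\ne j$ whose outside count deviates by more than $\varepsilon\sigma\mu$. By Chebyshev's inequality, each $l$ belongs to $J$ with probability at most $1/(2\varepsilon^2\ln k)$, and these events are independent. So $|J|\le\varepsilon k$ except with probability $o(1/k)$.

The set $J$ is independent of the examples in $S_j$. Chernoff's bound therefore gives $\operatorname{avg}_j\sum_{l\in J}z_l\le2\varepsilon$, again except with probability $o(1/k)$. Take a union bound over $j$. We have $|\delta_l|\le2\sigma$ on $J$ by Part 2, and $|\delta_l|\le2\varepsilon\sigma$ for the other $l\ne j$. Thus the average in Part 4 is $O(\varepsilon\sigma)$. $\square$

The greedy choice keeps the numbers $w_j-\delta_j$ nearly equal among the literals in use, where $w_j$ is the weight of $z_j$. The rarest literal therefore trails the mean weight $\bar w$ by about $\sigma$, while the threshold is about $\kappa\bar w$. The algorithm becomes consistent when $(1-\kappa)\bar w$ reaches $\sigma$.

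**Theorem 7.** *Let $k\to\infty$ and $m/(k\ln k)\to\infty$. Assume that $N=k$ or that $m/(k^2\ln N)\to\infty$. Then with probability $1-o(1)$, $\operatorname{sign}H_T$ is the target disjunction and*
$$T=(c_*+o(1))\,k^{5/2}\sqrt{\frac{\ln k}m}+O(k),\qquad c_*=\frac{\sqrt2}{4(\ln2)^{3/2}(1-\ln2)}\approx1.997 .$$
*If in addition $m/(k^3\ln k)\to\infty$, then $T=k$ with probability $1-o(1)$.*

*Proof.* Assume the properties of Proposition 6, and first let $N=k$. Write $H_t=\langle w,z\rangle-b$ with $w=w(t)$, and let $F(w)=\sum_{i:y_i=+1}\exp\{-\langle w,z_i\rangle\}$. After a bias step we have $b=\frac12\ln(m_-/F(w))$, and the edge of $X_j$ is
$$-\partial_j\ln F(w)=\frac\mu{F(w)}\exp\{\delta_j-w_j-\psi_j\},\qquad\psi_j=-\ln\operatorname{avg}_j\exp\Big\{-\sum_{l\ne j}w_lz_l\Big\}.\tag{4}$$

*Small weights.* Call $w$ *small* if $\|w\|_\infty\le50\Lambda$ and at most one coordinate is negative. For $x\ge-1$ we have $|\exp\{-x\}-1+x|\le\min\{x^2,|x|\}$. So Part 3 gives, uniformly over small $w$,
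$$\psi_j=\operatorname{avg}_j\sum_{l\ne j}w_lz_l+o(\Lambda)=O(\Lambda).\tag{5}$$
Also $m_+-\sum_j|w_j|n_j\le F(w)\le m_+\exp\{50\Lambda\}$. Hence $F(w)=(\frac12+o(1))m$, and all edges in (4) are $(2+o(1))p$. Integrating (4) along the segment from $0$ to $w$ and using Part 1, we get
$$b=\kappa\bar w+o(\Lambda),\qquad\bar w=\frac1k\sum_jw_j.\tag{6}$$

Under $D_1$ the edge of $X_j$ is $(2n_j-m_++m_-)/m$. So the first iteration sets one coordinate to $(4+o(1))p+o(\sigma)$. Each later iteration that starts from a small $w$ adds $(4+o(1))p\le3/k$ to one coordinate. There is thus a last $t^*$ such that $w(1),\dots,w(t^*)$ are all small. We consider only $1\le t\le t^*$.

*The weights stay level.* Define
$$\lambda(t)=\min_l\,(w_l(t)-\delta_l),\qquad\chi=\frac3k+\max_{s\le t^*}\max_{j,l}\,(\psi_j-\psi_l)(w(s)).$$
Both are $O(\Lambda)$, and $\lambda$ is nondecreasing. By (4), each iteration after the first chooses a $j$ that minimizes $w_j-\delta_j+\psi_j$. If $X_j$ was chosen in one of the iterations $2,\dots,t$, then its last such choice shows that
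$$w_j(t)\le\lambda(t)+\delta_j+\chi.\tag{7}$$
Any other literal has $w_j\le\chi+o(\Lambda)$. All literals have $w_j\ge\lambda+\delta_j$ and $w_j\ge-o(\Lambda)$. With $x_+=\max\{x,0\}$, it follows that
$$(\lambda+\delta_j)_+-o(\Lambda)\le w_j\le(\lambda+\delta_j)_++\chi+o(\Lambda).\tag{8}$$

Insert (8) into (5), and use $|(\lambda+\delta_l)_+-\lambda_+|\le|\delta_l|$ together with Parts 3 and 4. This gives
$$\kappa\lambda_+-o(\Lambda)\le\psi_j\le\kappa\lambda_++\kappa\chi+o(\Lambda).$$
Hence $\chi\le3/k+\kappa\chi+o(\Lambda)$, and so $\chi\le10/k+o(\Lambda)$. Averaging (8) and using Part 2, we obtain $\lambda_+-o(\Lambda)\le\bar w\le\lambda_++\chi+o(\Lambda)$. Therefore
$$|w_j-\bar w|\le\sigma+10/k+o(\Lambda)\qquad\text{for all }j.\tag{9}$$

*The stopping time.* Since every literal has a private example, $H_t$ is consistent if and only if $0<b<\min_jw_j$. In that case its sign is the target. If $H_t$ is not consistent, then (6) and (9) give
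$$(1-\kappa)\bar w\le\sigma+10/k+o(\Lambda).\tag{10}$$
By (9) this implies $\|w\|_\infty\le43\Lambda$, so the next weight vector is still small. Thus $T\le t^*$.

At time $T$ all weights are positive. Hence $T\ge k$, and one of the two rarest literals, say $X_j$, was chosen after the first iteration. By (6), (7) and Part 2,
$$\kappa\bar w-o(\Lambda)\le b<w_j\le\bar w-\sigma+10/k+o(\Lambda).$$
Combining this with (10) at time $T-1$ gives $\bar w(T)=(1+o(1))\frac\sigma{1-\kappa}+O(1/k)$. Summing the steps gives $k\bar w(T)=(4+o(1))pT+o(\sigma)$. Hence
$$T=(1+o(1))\frac{k^2\sigma}{4\kappa(1-\kappa)}+O(k),$$
which is the stated formula.

*Very large samples.* If $m/(k^3\ln k)\to\infty$, then $\sigma=o(1/k)$. By Chernoff's bound, with probability $1-o(1)$ we also have $\operatorname{avg}_jz_l=(1+o(1))p$ for all $l\ne j$. Then (5) gives $\psi_j=p\sum_lw_l+o(1/k)$ for every $j$, so the chosen literal always has weight within $o(1/k)$ of the minimum. The first $k$ choices are therefore distinct. After them all $w_j=(4+o(1))p$ and $b=(4\kappa+o(1))p$, so $T=k$.

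*Irrelevant variables.* Let $m/(k^2\ln N)\to\infty$. The run just analyzed depends only on the relevant variables. It lasts at most $k^2$ iterations, its distributions satisfy $D_t(i)\le2/m$, and its chosen literals, including the first, have edge $(2+o(1))p$. By Hoeffding's inequality, some irrelevant literal reaches absolute edge $p$ during this run with probability at most $2Nk^2\exp\{-p^2m/4\}=o(1)$. So the run is unchanged. $\square$

For $k=60$ and $m=10{,}000$ the leading term is about $1127$. Hatano and Warmuth report $1200$ iterations, in runs where no irrelevant variable was chosen. The theorem is asymptotic and gives no error bound at this size. It does not conflict with their lower bound, which uses other examples and an adversarial choice of literals.

**Conclusion:** For $k^3\le N\le2^{k^{1/3}}$, AdaBoost's failure to exploit one-sidedness can cost a factor of $k$ in the number of examples. Neither the choice of stopping time nor margin maximization over the pool repairs this. Our factor $\log N$ uses dependent irrelevant variables, and it remains open whether $\Omega(k^2\log N)$ also holds for independent ones.

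[^1]: The inequality is usually stated for arbitrary independent $\xi_r$, with $\xi_r-\xi_r'$ in place of $\xi_r$ in $S$, where $\xi_r'$ is an independent copy. For symmetric variables, $|\xi_r-\xi_r'|\ge|\xi_r|$ with conditional probability at least $\frac12$, which gives the form used here.
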